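# How Much Freshness Can a Timer Buy? Tight Limits for Structured Estimators of Reversible Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured estimators raise the binary freshness of a remotely monitored Markov source by running a timer and revising the estimate between queries. We determine how far this idea can go for finite, irreducible, time reversible sources under Poisson queries with instantaneous responses. Let $F$ be the freshness of the best estimator that uses no timer. For such a source with $S$ states, no estimator has freshness above $(3+2\ln S)F$, and the order $\ln S$ is attained. More generally, consider sources with $F\ge e^{-L}$, where $1\le L\le\ln S$, and estimators with at most $K$ stages whose timers pass through at most $\Gamma$ exponential phases. Up to universal constants, the largest multiplicative gain over $F$ is
$$\min\{K,\ \Gamma,\ \sqrt{L\Gamma},\ \sqrt{L\ln S},\ L^{3/2}\}.$$
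One family of sources attains all five regimes. Without reversibility, the gain can be polynomial in $S$.

## I. Introduction

A monitor that tracks a Markov source through queries must decide what to report while it waits for the next sample. Its performance is commonly measured by the binary freshness
$$\mathbb E[\Delta]=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T \mathbb 1\{X(t)=\hat X(t)\}\,dt,$$
where $X$ is the source and $\hat X$ is the estimate. The martingale estimator reports the last sample. The maximum a posteriori (MAP) estimator, which is optimal, uses both the last sample and its age.

Liyanaarachchi, Ulukus and Akar [1] introduced structured estimators to bridge the two. Their exponential, Erlang and $\tau$-MAP estimators report the last sample until a timer expires, and then report the most likely stationary state. They suggested state-dependent thresholds and intermediate states as further improvements, and developed both in [2], [3].

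These estimators change the martingale estimator in two ways: they report states other than the sample, and they keep time. The first change needs only a lookup table indexed by the last sample. It is therefore natural to ask how much a timer can add to the best such table, and how elaborate the timer must be.

In this work, we answer these questions, up to constant factors and in the worst case, for time reversible continuous time Markov chains (CTMCs) under Poisson queries. Let $F$ be the freshness of the best table. Our contributions are as follows.

- We prove that, on a reversible source with $S$ states, no estimator multiplies $F$ by more than $O(\ln S)$ or by more than $O(\ln^{3/2}(e/F))$.
- We construct reversible sources that attain each bound. In particular, $\Omega(\ln S)$ stages can be necessary to obtain even a fixed fraction of the MAP freshness.
- We find the order of the largest gain under every budget of stages and exponential phases.

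## II. Related Work

Query-based sampling of CTMCs with the martingale estimator is studied in [4]. The work in [1] computes the freshness of three structured estimators, and shows that a suitable $\tau$-MAP estimator is no worse than the martingale estimator. In discrete time, [5] studies the role of age in MAP estimation, and [6] considers an estimator that switches early to the stationary mode.

The closest works to ours are [2], [3]. They introduce the multi-stage $p$-MAP estimator, derive its freshness, and show that finitely many stages reproduce the MAP estimator of a reversible source. These results evaluate estimators on a given source. We instead bound the gain over all sources and construct sources on which the bounds are tight. We are not aware of earlier bounds of this kind.

Our tools come from other areas. Lemma 1 is a form of the kinetic uncertainty relation [7], and is related to the fact that the Erlang law is the least variable phase-type law of its order [8]. Lemma 2 is a variant of the thermodynamic uncertainty relations of [9], [10], modified to allow killing and to use a shifted entropy. Entropy is also used to control total variation for reversible chains in [11]. We prove both lemmas in the form we need. Our construction uses the concentration of distance for a random walk on a hypercube, the mechanism behind its cutoff [12].

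## III. Preliminaries

Let $X(t)$ be an irreducible CTMC with $S\ge2$ states, generator $Q=(q_{ij})$, stationary distribution $\pi$, and transition matrix $P(t)=e^{Qt}$. Let $i^*$ maximize $\pi_i$. The chain is *reversible* if $\pi_iq_{ij}=\pi_jq_{ji}$ for all $i,j$, in which case $\pi_iP_{ij}(t)=\pi_jP_{ji}(t)$.

Queries form an independent Poisson process of rate $\mu$ and are answered instantly. We choose the time unit so that $\mu=1$, which loses no generality. Define
$$R=(I-Q)^{-1}=\int_0^\infty e^{-t}P(t)\,dt,\qquad R_i^*=\max_jR_{ij}.$$
The matrix $R$ is stochastic and has positive entries.

The next two lemmas limit how fast the law of a chain can move. The first will be applied to the timer, and the second to the source.

**Lemma 1.** *Let $w(t)$ be the law at time $t$ of a finite CTMC, and let $N(t)$ be its expected number of jumps in $[0,t]$. Then*
$$\tfrac t2\,\|w'(t)\|_1\le\sqrt{N(t)-N(t/2)}.$$

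For the second lemma, take a finite set with weights $m_x>0$, conductances $c_{xy}=c_{yx}\ge0$, and killing rates $\kappa_x\ge0$. Put
$$(A\varphi)_x=\frac1{m_x}\sum_{y\ne x}c_{xy}(\varphi_y-\varphi_x)-\kappa_x\varphi_x,\qquad \langle\varphi,\psi\rangle=\sum_xm_x\varphi_x\psi_x .$$
Let $\Phi(a)=(1+a)\ln(1+a)-a$. For $a\ge0$ we have $0\le\Phi(a)\le a\ln(1+a)$.

**Lemma 2.** *Let $\rho\ge0$, $\rho(s)=e^{As}\rho$ and $H(s)=\langle\Phi(\rho(s)),1\rangle$. Then $H$ is nonincreasing, and whenever $\|\varphi\|_\infty\le1$,*
$$t\,|\langle\rho,Ae^{At}\varphi\rangle|\le\langle\rho-\rho(t),1\rangle+\sqrt{\tfrac12\big(H(0)-H(t)\big)\langle\rho+1,1\rangle}.$$

Both lemmas are proved in Appendix A.

## IV. Structured Estimators

On receiving the sample $i$, a structured estimator starts a process $\hat X_i$ that is independent of the source and the queries. It reports $\hat X_i(t)$ at age $t$, until the next sample arrives. Write $p_{ij}(t)=\mathbb P(\hat X_i(t)=j)$. As in [3, Theorems 4 and 5], the freshness is the expected time of agreement between two queries, starting from $\pi$:
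$$\mathbb E[\Delta]=\sum_i\pi_i\int_0^\infty e^{-t}\sum_jp_{ij}(t)P_{ij}(t)\,dt. \tag{1}$$

### A. Timer-Free Estimator

Here $\hat X_i$ is constant. By (1), its best value is $\arg\max_jR_{ij}$. This is the rule that [2], [3] use in their later stages, applied to the single stage $[0,\infty)$. We write
$$F=\sum_i\pi_iR_i^*,\qquad \ell=\ln(1/F),$$
so that $F$ is the best timer-free freshness. Since $R_i^*\ge1/S$, we have $\ell\le\ln S$. The *gain* of an estimator is $\mathbb E[\Delta]/F$.

### B. $K$-Stage Estimator

Here each $\hat X_i$ changes value at most $K-1$ times, almost surely. The values and switching times may be random and may depend on $i$. This class contains the $p$-MAP estimators with at most $K$ stages. For $K=2$, it contains all three estimators of [1].

### C. $\Gamma$-Phase Estimator

Here $\hat X_i(t)$ is a function of the state of a finite CTMC, the timer, which makes at most $\Gamma-1$ jumps, almost surely. Both the timer and the function may depend on $i$. The Erlang estimator of [1] is an example, as is any estimator driven by an acyclic timer with $\Gamma$ states. Timers that can cycle are not included.

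### D. MAP Estimator

Given all past samples, the law of the source is row $i$ of $P(t)$, where $i$ is the last sample and $t$ is its age. Hence the largest freshness of any estimator is
$$\mathbb E[\Delta_{\rm MAP}]=\int_0^\infty e^{-t}\alpha(t)\,dt,\qquad \alpha(t)=\sum_i\pi_i\max_jP_{ij}(t).$$

## V. Main Results

We begin with the limits imposed by the estimator. These do not require reversibility.

**Theorem 1.** *On any finite irreducible source, a $K$-stage estimator has gain at most $K$, and a $\Gamma$-phase estimator has gain at most $\min\{\Gamma,\,3+\sqrt{2\ell\Gamma}\}$.*

The proof is given in Appendix B. Next, we show that a reversible source imposes its own limits, however precise the timer is.

**Theorem 2.** *If the source is reversible, then*
$$\mathbb E[\Delta_{\rm MAP}]\le\big(3+2\sqrt{\ell\ln S}\big)F\le(3+2\ln S)F. \tag{2}$$
*Moreover, for every $t>0$,*
$$te^{-t}\alpha(t)\le\Big(1+\sqrt{\ln(1+1/F)}\Big)F, \tag{3}$$
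*and consequently, regardless of the number of states,*
$$\mathbb E[\Delta_{\rm MAP}]\le4(1+\ell)^{3/2}F. \tag{4}$$

The proof is given in Appendix C. The exponent $3/2$ has two sources. About $\ell$ octaves of age matter, and by (3) each contributes at most about $F\sqrt\ell$. The next theorem shows that both effects can occur together.

**Theorem 3.** *There is a universal constant $C_0\ge1$ with the following property. For all integers $n\ge1$ and $h\ge4$, there is a reversible source with*
$$\ln S\le C_0nh^2,\qquad \ell\le C_0(n+h^2),$$
*on which an estimator that is both $nh$-stage and $nh^2$-phase has gain at least $10^{-6}nh$.*

The proof is given in Appendix D. The estimator uses a series of exponential phases whose rates do not depend on the sample.

**Remark 1.** The source can be taken to have a unique stationary maximum, as assumed in [1]. Multiply all rates out of one maximizing state by a number slightly below one. This preserves reversibility and breaks the tie. The estimates in Appendix D have slack, so they survive by continuity.

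Now let $\mathcal G(L,S,K,\Gamma)$ be the supremum of the gain over all reversible sources with at most $S$ states and $F\ge e^{-L}$, and all estimators that are both $K$-stage and $\Gamma$-phase. Setting $S$, $K$ or $\Gamma$ to $\infty$ removes the corresponding restriction. In particular, $\Gamma=\infty$ allows deterministic thresholds.

**Theorem 4.** *For $1\le L\le\ln S$ with $L$ finite, and for $K,\Gamma\ge1$,*
$$\mathcal G(L,S,K,\Gamma)=\Theta\Big(\min\big\{K,\ \Gamma,\ \sqrt{L\Gamma},\ \sqrt{L\ln S},\ L^{3/2}\big\}\Big),$$
*where the implied constants are universal.*

The proof is given in Appendix E. When $L=\ln S$, the condition on $F$ always holds. Together with Theorem 1, this gives the following.

**Corollary 1.** *Over reversible sources with at most $S$ states, the supremum of the MAP gain is $\Theta(\ln S)$. There is such a source on which, for every $K$, every $K$-stage estimator achieves at most an $O(K/\ln S)$ fraction of the MAP freshness.*

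Thus, state-dependent thresholds and a bounded number of intermediate states do not guarantee a constant fraction of the optimum. Taking $S=\infty$ instead gives three regimes in the number of phases.

**Corollary 2.** *Over finite reversible sources with $F\ge e^{-L}$, where $L\ge1$, the supremum of the gain of $\Gamma$-phase estimators has order*
$$\begin{cases}\Gamma,&\Gamma\le L,\\ \sqrt{L\Gamma},&L\le\Gamma\le L^2,\\ L^{3/2},&\Gamma\ge L^2.\end{cases}$$
*As $L\to\infty$, some of these sources require $\Omega(L^{3/2})$ stages, and $\Omega(L^2)$ phases, to reach any fixed fraction of the MAP freshness.*

## VI. Examples

We evaluate two simple families to put the results in context.

The first shows that the timer-free estimator is a strong baseline. Let $\mathbb E[\Delta_M]=\sum_i\pi_iR_{ii}$ be the martingale freshness. The estimators of [1] report only the sample or $i^*$. By (1), even with state-dependent thresholds, their freshness is at most
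$$\sum_i\pi_i(R_{ii}+R_{ii^*})=\mathbb E[\Delta_M]+\pi_{i^*}\le2F.$$

It can be much smaller than $F$. Take $m\ge2$ groups, each with one hub and $m^2$ leaves. At rate $\nu$, redraw the state within its group, giving probability $1/(m+1)$ to the hub and $1/(m(m+1))$ to each leaf. Connect each pair of hubs at rate $1/\nu$. This source is reversible, and as $\nu\to\infty$,
$$F\to\frac1{m+1},\qquad \mathbb E[\Delta_M]+\pi_{i^*}\to\frac2{(m+1)^2}+\frac1{m(m+1)}<\frac3{m(m+1)}.$$
Ties between hubs can be broken as in Remark 1. For large $\nu$, the table therefore beats all three estimators of [1] by a factor of at least $m/3=\Omega(S^{1/3})$. By Theorem 2, only a logarithmic factor can remain once the table is used.

The second family shows that Theorem 2 needs reversibility. Let the source move in one direction around a ring of $S$ states at rate $S$. The number of steps between queries is geometric, so
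$$F=\frac{1/(S+1)}{1-(S/(S+1))^S}\le\frac2S.$$
At age $t\le1$, the number of steps is Poisson with variance at most $S$. By Chebyshev's inequality, some value has probability at least $3/(20\sqrt S)$. Integrating over $t\le1$ shows that the MAP gain is at least $\sqrt S/25$.

## VII. Conclusion

We determined, up to universal constants, the largest factor by which a timer can raise the binary freshness of a reversible source under Poisson queries. It has order $\ln S$ in terms of the number of states, and order $\ln^{3/2}(e/F)$ in terms of the timer-free freshness. We also found its dependence on the numbers of stages and phases. The lower bounds are asymptotic, their constants are not optimized, and large gains necessarily require small $F$. The best constant in front of $\ln S$, the corresponding law for non-reversible sources, and the case of cycling timers are not settled here.

## Appendix A: Proofs of Lemmas 1 and 2

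**Proof of Lemma 1.** Let $G$ be the generator, let $\varphi$ be the sign vector of $w'(t)$, and put $u(s)=e^{G(t-s)}\varphi$. For every $s\in[0,t]$,
$$\|w'(t)\|_1=w(s)Gu(s)=\sum_{a\ne b}w_a(s)G_{ab}\big(u_b(s)-u_a(s)\big).$$
The function $V(s)=\sum_aw_a(s)u_a(s)^2$ takes values in $[0,1]$, and
$$V'=\sum_{a\ne b}w_aG_{ab}(u_b-u_a)^2,\qquad N'=\sum_{a\ne b}w_aG_{ab}.$$
The Cauchy–Schwarz inequality gives $\|w'(t)\|_1\le\sqrt{N'(s)V'(s)}$. Integrate over $s\in[t/2,t]$ and apply it again. ∎

**Proof of Lemma 2.** The operator $A$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and $e^{As}$ is substochastic. Put $u(s)=e^{A(t-s)}\varphi$, so that $|u(s)|\le1$, and put $V(s)=\langle\rho(s)+1,u(s)^2\rangle$. Then
$$V(t)-V(0)\le\langle\rho(0)+1,1\rangle.$$

In the following displays, $\rho$ and $u$ are evaluated at $s$ unless indicated otherwise. Sums over $\{x,y\}$ run over unordered pairs, and $\nabla u=u_y-u_x$. Since $\Phi'(a)=\ln(1+a)\ge0$,
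$$-H'=-\langle\ln(1+\rho),A\rho\rangle\ge\sum_{\{x,y\}}c_{xy}\,\nabla\rho\,\nabla\ln(1+\rho)\ge0 .$$
Next,
$$V'=\langle\rho+1,A(u^2)-2uAu\rangle-\langle1,A(u^2)\rangle\ge\sum_{\{x,y\}}c_{xy}(2+\rho_x+\rho_y)(\nabla u)^2 .$$
Here we used $\langle1,A(u^2)\rangle=-\langle\kappa,u^2\rangle\le0$ and
$$\big(A(u^2)-2uAu\big)_x=\frac1{m_x}\sum_{y\ne x}c_{xy}(u_y-u_x)^2+\kappa_xu_x^2.$$

The logarithmic mean is at most the arithmetic mean, so
$$(\nabla\rho)^2\le\tfrac12(2+\rho_x+\rho_y)\,\nabla\rho\,\nabla\ln(1+\rho).$$
By self-adjointness and Cauchy–Schwarz, for every $s\in[0,t]$,
$$|\langle\rho(0),Ae^{At}\varphi\rangle|=\Big|\sum_{\{x,y\}}c_{xy}\nabla\rho\,\nabla u+\langle\kappa\rho,u\rangle\Big|\le\sqrt{-H'V'/2}+\langle\kappa,\rho\rangle .$$
Finally, $\langle\kappa,\rho\rangle=-\frac d{ds}\langle\rho,1\rangle$. Integrating over $[0,t]$ and applying Cauchy–Schwarz proves the lemma. ∎

## Appendix B: Proof of Theorem 1

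We first record two facts that are also used in Appendix C. Let $J=[F,1/F]$. The ages outside $J$ contribute to (1) at most
$$F+e^{-1/F}\le2F. \tag{5}$$
Next, let $\Psi$ be smooth and monotone on $[0,\infty)$, with total variation at most $B$. By Fubini's theorem, $\int_0^\infty|\Psi(t)-\Psi(t/2)|\,dt/t\le B\ln2$. Since $\int_Jdt/t=2\ell$, Cauchy–Schwarz gives
$$\int_J\sqrt{|\Psi(t)-\Psi(t/2)|}\,\frac{dt}t\le\sqrt{2\ell B\ln2}. \tag{6}$$

For a $K$-stage estimator, condition on the sample $i$ and on the path of $\hat X_i$. The path takes at most $K$ values, and the value $j$ earns at most $R_{ij}\le R_i^*$. Hence the gain is at most $K$.

A $\Gamma$-phase estimator is $\Gamma$-stage, so its gain is at most $\Gamma$. For the other bound, let $w(t)$ be the law of the timer after sample $i$. The estimate is a function of the timer, so $\sum_j|p_{ij}'(t)|\le\|w'(t)\|_1$. Also $\sum_jp'_{ij}(t)=0$. Lemma 1 and (6) give
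$$\sum_j\max_{t\in J}p_{ij}(t)\le1+\frac12\int_J\|w'(t)\|_1\,dt\le1+\sqrt{2\ell\Gamma}.$$
The ages in $J$ therefore contribute at most
$$\sum_i\pi_i\sum_jR_{ij}\max_{t\in J}p_{ij}(t)\le\big(1+\sqrt{2\ell\Gamma}\big)F.$$
Adding (5) completes the proof. ∎

## Appendix C: Proof of Theorem 2

**Proof of (2).** Since $P(t)=(P(t)-P'(t))R$,
$$\max_jP_{ij}(t)\le\sum_y\big(P_{iy}(t)+P'_{iy}(t)^-\big)R_y^*,$$
where $a^-=\max\{-a,0\}$. Multiply by $\pi_i$ and sum over $i$. By reversibility, and because each row of $P'(t)$ sums to zero,
$$\alpha(t)\le F+\frac12\sum_y\pi_yR_y^*\,\|P'_{y\cdot}(t)\|_1. \tag{7}$$

Let $H_y(s)=\sum_x\pi_x\Phi(P_{yx}(s)/\pi_x)$. Apply Lemma 2 over a time $t/2$, with
$$A=Q,\qquad m=\pi,\qquad\kappa=0,\qquad\rho_x=P_{yx}(t/2)/\pi_x,$$
and with $\varphi$ the sign vector of $P'_{y\cdot}(t)$. No mass is lost and $\langle\rho+1,1\rangle=2$, so
$$\tfrac t2\|P'_{y\cdot}(t)\|_1\le\sqrt{H_y(t/2)-H_y(t)}.$$
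The function $H_y$ is nonnegative and nonincreasing, and $H_y(0)\le\ln(1+1/\pi_y)$. Thus (5), (6) and (7) yield
$$\mathbb E[\Delta_{\rm MAP}]\le3F+\sum_y\pi_yR_y^*\sqrt{2\ell\ln2\,\ln(1+1/\pi_y)}.$$

Under the probability weights $\pi_yR_y^*/F$, the mean of $1/\pi_y$ is at most $S/F\le S^2$. By Jensen's inequality, the last sum is at most $F\sqrt{2\ell\ln2\,\ln(1+S^2)}$. For $S\ge2$ we have $\ln2\,\ln(1+S^2)\le\ln5\,\ln S\le2\ln S$. This proves (2).

**Proof of (3).** Fix $t$. Partition the states into sets $E_j$ so that $j$ maximizes row $x$ of $P(t)$ for every $x\in E_j$.

For each $j$ we use a Doob transform. Put $g_x=R_{xj}>0$, so that $(I-Q)g=\mathbb 1_j$, and define
$$A\varphi=\frac{(Q-I)(g\varphi)}g,$$
with entrywise products and quotients. By reversibility, $A$ has the form required in Lemma 2, with
$$m_x=\pi_xg_x^2,\qquad c_{xy}=\pi_xq_{xy}g_xg_y,\qquad\kappa=\mathbb 1_j/g.$$
Moreover, $e^{At}\varphi=e^{-t}P(t)(g\varphi)/g$ and $A1=-\mathbb 1_j/g$. Taking $\rho=\mathbb 1_{E_j}/g$ and $\varphi=1$ gives
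$$-\langle\rho,Ae^{At}1\rangle=e^{-t}\sum_{x\in E_j}\pi_xP_{xj}(t).$$
Hence Lemma 2 implies
$$te^{-t}\sum_{x\in E_j}\pi_xP_{xj}(t)\le a_j+\sqrt{\tfrac12h_j(a_j+b_j)}, \tag{8}$$
where
$$a_j=\sum_{x\in E_j}\pi_xR_{xj},\qquad b_j=\sum_x\pi_xR_{xj}^2,\qquad h_j=\sum_{x\in E_j}\pi_xR_{xj}\ln\Big(1+\frac1{R_{xj}}\Big).$$

We have $\sum_ja_j\le F$. Since $R$ is stochastic, $\sum_jb_j\le F$. The function $a\mapsto a\ln(1+1/a)$ is increasing and concave, so $\sum_jh_j\le F\ln(1+1/F)$. Summing (8) over $j$ and applying Cauchy–Schwarz gives (3).

**Proof of (4).** Divide (3) by $t$, integrate over $J$, and add (5). Since $\ln(1+1/F)\le1+\ell$, the MAP gain is at most
$$2+2\ell\big(1+\sqrt{1+\ell}\big)\le4(1+\ell)^{3/2}.\qquad∎$$

## Appendix D: Proof of Theorem 3

The source is a random walk on a hypercube whose bits flip on $n$ time scales. It occasionally makes a short visit to a *marker* state, which records that the walk lies on a certain Hamming sphere. A rapidly changing label makes all other states useless as estimates. The walk crosses each sphere quickly, so no single marker earns much. A timer, however, can follow the walk from one sphere to the next.

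### 1) The walk and the spheres

Put $d=h^2\ge16$ and $\lambda_k=2^k$. Let $B(t)\in\{0,1\}^{nd}$ consist of $n$ blocks of $d$ bits. All bits flip independently, those in block $k$ at rate $\lambda_k$.

Let $w=\lceil9n/d\rceil$. The *window* $W_k$ consists of the bits in blocks $\max\{1,k-w+1\},\dots,k$. Thus $d\le|W_k|\le9n+d$.

A marker is a triple $v=(k,\xi,r)$, with $1\le k\le n$, $\xi\in\{0,1\}^{W_k}$, and an integer $0\le r\le d/8$. Its sphere $C_v$ is the nonempty set of bit vectors whose restriction to $W_k$ is at Hamming distance $r$ from $\xi$. The number $M$ of markers satisfies
$$2^{16}\le M\le nd\,2^{9n+d}.$$

**Lemma 3.** *For every initial bit vector and every marker $v=(k,\xi,r)$,*
$$U:=\int_0^\infty e^{-t}\,\mathbb P(B(t)\in C_v)\,dt\le\frac{32}{d\lambda_k}.$$

*Proof.* Write $\lambda=\lambda_k$, and let $D$ be the distance from $\xi$ on $W_k$. This distance increases by one at rate at least $\lambda(d-D)$, because of block $k$ alone. It decreases by one at rate at most $\lambda D$.

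Let $\mathcal L$ be the generator of $B$ and let $\psi=\min\{1,3^{r-D}\}$. There are four cases.

- If $D<r$, then $\mathcal L\psi=0$.
- If $D=r$, then $\mathcal L\psi\le-\frac23\lambda(d-r)\le-\lambda d/2$.
- If $r<D\le d/4$, then $\mathcal L\psi\le\lambda\psi\,\big(2D-\frac23(d-D)\big)\le0$.
- If $D>d/4$, then $r<D/2$, so $\mathcal L\psi\le2\lambda D\,3^{-D/2}\le6\lambda(2/3)^D$. Here we used $D(\sqrt3/2)^D\le3$.

Since $\mathbb E\int_0^\infty e^{-t}(\psi-\mathcal L\psi)(B(t))\,dt=\psi(B(0))\le1$, we obtain
$$\frac{\lambda d}2\,U\le1+6\lambda\int_0^\infty e^{-t}\,\mathbb E\big[(2/3)^{D(B(t))}\big]dt. \tag{9}$$

If $\lambda_lt\ge1$, each window bit in block $l$ disagrees with $\xi$ with probability at least $(1-e^{-2})/2>1/3$. By independence, each such block contributes a factor of at most $e^{-d/9}\le1/4$ to the expectation in (9).

For an integer $s\ge1$ and $2^{s-1}\le\lambda t<2^s$, the window contains $\min\{s,k,w\}$ such blocks. Both $4^{-k}$ and $e^{-dw/9}\le e^{-n}$ are at most $1/\lambda$. The expectation is therefore at most $4^{-s}+1/\lambda$. Including the interval $t<1/\lambda$, the integral in (9) is at most
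$$\frac1\lambda+\sum_{s\ge1}\frac{2^{s-1}4^{-s}}\lambda+\frac1\lambda=\frac5{2\lambda}.$$
Hence $\lambda dU/2\le16$. ∎

### 2) The source

Set
$$\varepsilon=\frac1{2^{n+1}M},\qquad\beta=\frac d\varepsilon,\qquad Z=\beta^2.$$
The states are the markers and the *ordinary* states $(b,z)\in\{0,1\}^{nd}\times\{1,\dots,Z\}$. The transitions are as follows.

- In an ordinary state, the bits flip as in $B$, and the label $z$ is redrawn uniformly at rate $Z$.
- The state $(b,z)$ jumps to the marker $v=(k,\xi,r)$ at rate $\varepsilon\lambda_k$ if $b\in C_v$.
- The marker $v$ is left at total rate $\beta$, to a uniform state of $C_v\times\{1,\dots,Z\}$.

The chain is irreducible. Detailed balance holds with a common mass $\pi_0$ on the ordinary states and
$$\pi_v=\pi_0|C_v|Z\,\frac{\varepsilon\lambda_k}\beta\le\frac{\varepsilon\lambda_k}\beta.$$
The rates $\varepsilon\lambda_k$ sum to at most $1/2$ over all markers. Hence the markers have total stationary mass at most $1/(2\beta)$. Also $\ln\beta=O(n+d)$ and $S=2^{nd}Z+M$, so $\ln S=O(nd)$.

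We realize the source by giving each marker $v$ an independent Poisson clock of rate $\varepsilon\lambda_k$. The source enters $v$ if this clock rings while the state lies in $C_v\times\{1,\dots,Z\}$. From an ordinary state, the bits follow $B$ until the first such entry.

### 3) The timer-free freshness

Recall that $R_{ij}$ is both the expected time spent in $j$ before the next query and the probability of being in $j$ at that query.

Fix a marker $v=(k,\xi,r)$. Let $e_v$ be the expected number of entries into $v$ before the query, maximized over ordinary initial states. By Lemma 3, the probability that $v$ is the first marker entered, and that this happens before the query, is at most $\varepsilon\lambda_kU\le32/\beta$. The probability that any marker is entered before the query is at most $1/2$.

The strong Markov property at the first exit from a marker gives $e_v\le32/\beta+e_v/2$, so $e_v\le64/\beta$. Each visit lasts at most $1/\beta$ on average. Thus $R_{iv}\le64/\beta^2$ for every ordinary state $i$.

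Now let both $i$ and $j$ be ordinary. With probability at most $1/Z$, the query precedes every redraw of the label and every marker entry. On the complementary event, all labels are equally likely at the query. Hence $R_{ij}\le2/Z=2/\beta^2$.

It follows that $R_i^*\le64/\beta^2$ for ordinary $i$. Conditioning on the first exit gives $R_v^*\le1/\beta+64/\beta^2$ for a marker $v$. Therefore
$$F\le\frac{64}{\beta^2}+\frac1{2\beta}\cdot\frac1\beta\le\frac{65}{\beta^2}. \tag{10}$$

### 4) The estimator

The timer runs through the scales $k=n,n-1,\dots,1$. At scale $k$, it passes through $d$ exponential phases, each of rate $128d\lambda_k$. We divide these into $h$ groups of $h$ consecutive phases.

If the sample is ordinary with bit vector $b$, the estimator reports a marker $(k,b|_{W_k},r)$ during each group of scale $k$. The radius $r$ of each group is chosen below. The final report is kept until the next query. If the sample is a marker, the estimator keeps that sample.

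There are at most $nh$ stages. The end of the last phase does not change the report, so that jump can be omitted from the implementation. The estimator is therefore $nd$-phase.

Fix an ordinary sample and a group of scale $k$, and write $\lambda=\lambda_k$. Let $D(t)$ be the distance between $B(t)$ and $B(0)=b$ on $W_k$. It is a sum of independent Bernoulli variables, so its variance is at most its mean. Its mean starts at zero and has slope between $0$ and $2d\lambda$.

Let $T_a$ be the starting time of a phase $a$ in the group. It is independent of $B$. Summing over the scales $l\ge k$ gives
$$\mathbb E T_a\le\frac1{64\lambda},\qquad\operatorname{Var}T_a\le\frac1{64^2d\lambda^2}.$$
Conditioning on $T_a$, we get
$$\mathbb ED(T_a)\le\frac d{32},\qquad\operatorname{Var}D(T_a)\le\frac d{32}+(2d\lambda)^2\operatorname{Var}T_a\le\frac d{16}.$$
Within the group, the means $\mathbb ED(T_a)$ differ by at most $2d\lambda\cdot h/(128d\lambda)=h/64$.

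Let $I$ be the set of integers in $[0,d/8]$ within distance $h$ of the first of these means. Then $|I|\le3h$. Let $\mathcal E_a$ be the event that no query occurs and no marker clock rings before $T_a$. By the Markov and Chebyshev inequalities, each of the events
$$\mathcal E_a^c,\qquad\{D(T_a)>d/8\},\qquad\{|D(T_a)-\mathbb ED(T_a)|>h/2\}$$
has probability at most $1/4$. Hence $\mathbb P(\mathcal E_a,\,D(T_a)\in I)\ge1/4$. Summing over the $h$ phases and averaging over $I$, we find $r\in I$ such that
$$\sum_{a\text{ in the group}}\mathbb P(\mathcal E_a,\,D(T_a)=r)\ge\frac1{12}. \tag{11}$$
We use this radius for the group, and write $v=(k,b|_{W_k},r)$.

On the event $\mathcal E_a\cap\{D(T_a)=r\}$, the bits of the source lie in $C_v$ at time $T_a$. Consider the next window flip, end of phase, query, or ring of a marker clock. These have total rate at most
$$2d\lambda+128d\lambda+\tfrac32\le131d\lambda.$$
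The first of them is a ring of the clock of $v$ with probability at least $\varepsilon/(131d)=1/(131\beta)$.

In that case the source enters $v$. It agrees with the estimate at least until it leaves $v$, the phase ends, or a query occurs. This period has mean
$$\frac1{\beta+128d\lambda+1}\ge\frac1{2\beta}.$$
The periods counted for different phases are disjoint. By (11), each group earns at least $1/(3144\beta^2)$.

There are $nh$ groups, and the sample is ordinary with probability at least $1/2$. Hence
$$\mathbb E[\Delta]\ge\frac{nh}{6288\,\beta^2}. \tag{12}$$
By (10) and (12), the gain exceeds $10^{-6}nh$. Finally, the estimator is $nh$-stage, so Theorem 1 and (12) give $F\ge1/(6288\beta^2)$. Thus $\ell=O(n+d)$. ∎

## Appendix E: Proof of Theorem 4

Let $g$ be the minimum in the statement. Each of its five terms is at least one, and $\ell\le L$. Theorems 1 and 2 therefore give $\mathcal G=O(g)$.

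For the lower bound, put $x=\min\{g,L\}$ and $y=g/x\ge1$. The definition of $g$ and the condition $L\le\ln S$ give
$$x\le L,\qquad y^2\le L,\qquad xy\le K,\qquad xy^2=\max\{g,g^2/L\}\le\min\{\Gamma,\ln S\}.$$

Let $\delta=1/(18C_0)$. If $x<1/\delta$, then $g\le x^{3/2}$ is bounded by a universal constant. In this case, the best timer-free estimator on any two-state source is admissible and has gain one, which suffices.

Otherwise, take $n=\lfloor\delta x\rfloor\ge1$ and $h=\max\{4,\lfloor\delta y\rfloor\}$. Since $h\le4y$ and $\delta L\ge1$,
$$n+h^2\le18\delta L,\qquad nh\le4\delta K,\qquad nh^2\le16\delta\min\{\Gamma,\ln S\}.$$
The source and estimator of Theorem 3 are therefore admissible. Since $n\ge\delta x/2$ and $h\ge\delta y/2$, their gain is at least $10^{-6}\delta^2g/4$. ∎
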